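\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Nonparametric Difference-in-Differences with Continuous Treatments and No Common Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Hoderlein and Sasaki identify the effects of a continuous treatment from repeated cross-sections by using the point where two treatment cdfs cross as a control group. Their method needs a time trend that is common to all ranks and doses. We show that the network formed by all the crossings can replace this assumption, and we determine when. Trends may vary with rank and dose within a $k$-dimensional space, on an unknown outcome scale. Effects remain arbitrarily heterogeneous, and nobody has to be untreated. We give a necessary and sufficient condition for identification in terms of observables. Its main part is a rank condition, which generically holds if and only if the graph of crossings contains $k$ edge-disjoint spanning trees. With normal treatments and trends that are polynomial in the rank, exactly $2k$ periods are needed. With infinitely many periods, we allow for interactive fixed effects whose number, loadings and factors are all unknown, and classify all analytic treatment families with a location or scale parameter. Outside an observable knife-edge case, the dose-response function is identified if and only if neither the treatment nor any exponential of it has a finite factor structure.

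\medskip\noindent
\textbf{Keywords:} identification, repeated cross-sections, continuous treatment, common trends, interactive fixed effects, rigidity.
\end{abstract}

\section{Introduction}

Difference-in-differences (DID) measures the effect of time on a control group and assumes that the measurement applies to everybody else. D'Haultf\oe uille, Hoderlein and Sasaki (2023, DHS hereafter), building on Athey and Imbens (2006), carry this logic over to a continuous treatment observed in repeated cross-sections. If the cumulative distribution functions (cdfs) of the treatment in two periods cross, the units at the crossing have the same rank and the same dose at both dates. They reveal the time trend. Removing that trend reveals causal effects at all other ranks, however these effects vary across units.

\medskip The weak point is the last step. The control group is a single quantile of the treatment distribution, and its trend is imputed to all the others. This is wrong if the top and the bottom of the distribution follow different paths, which is a standard objection to studies of tax reforms (Saez, Slemrod and Giertz, 2012). It is also wrong if the return to the treatment changes over time relative to the return to unobservables. The usual remedies learn about such violations from periods or units that are untreated. Here everybody is treated, and almost every dose changes in every period.

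\medskip This paper shows that the crossings themselves can identify the violations. With $T$ periods, every pair of periods may supply a control group, each at a different rank and dose. A common trend uses up only $T-1$ of these $T(T-1)/2$ comparisons. The others can be spent on learning how trends differ across ranks and doses. We obtain three main results.

\medskip First, suppose that the trend of each period varies with rank and dose within a known $k$-dimensional space, and that the outcome is then passed through an unknown, period-specific monotone function. DHS is the case $k=1$. Theorem \ref{t:main} gives a necessary and sufficient condition for their treatment effects to be identified. Apart from one observable knife-edge case, it is a rank condition on the positions of the crossings, which we call rigidity.

\medskip Second, we find which designs are rigid. If the crossings are in general position, the answer depends only on which periods cross (Theorem \ref{t:trees}). In parametric designs they are far from general position, since $2T$ means and variances determine $T(T-1)/2$ crossings. This can destroy identification for every $T$. Theorem \ref{t:param} gives a condition under which it costs nothing. For instance, if the treatment is normal and trends are polynomials of degree $k-1$ in the rank, then $2k$ periods are generically necessary and sufficient.

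\medskip Third, we drop the assumption that the form of the violation is known. Trends follow an interactive fixed effects model with an unknown number of factors, which may be arbitrary functions of the policy. Theorem \ref{t:factor} settles identification, with infinitely many periods, for every analytic family of treatment distributions that has a location or scale parameter. The only designs that fail are those in which the treatment, or an exponential of it, has a finite factor structure itself. If the location parameter has full range, the other designs yield the distribution of every potential outcome in the whole population, again outside the knife-edge case.

\medskip We also consider trends that are not additive on any scale. With $k$ unknown functions per period, entering in any known analytic way, $2k+1$ mutually crossing periods generically suffice (Theorem \ref{t:nonsep}).

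\medskip Section 2 presents the model and the main results and compares them with earlier work. Section 3 contains extensions and Section 4 concludes. Proofs are in the appendix.

\section{Model and Main Identification Results}

\subsection{Assumptions}

For each $t\in\{1,\dots,T\}$, $T\ge2$, the data give the joint distribution of a treatment $X_t\in\R$ and an outcome $Y_t=Y_t(X_t)$, where $Y_t(x)$ is the potential outcome at dose $x$. The quantile function $Q_t$ of $X_t$ is continuous and strictly increasing on $(0,1)$, and $V_t=F_{X_t}(X_t)$ is the rank. We write $z=(x,v)$ for a point of $\cS=\R\times(0,1)$ and let
\[
G_t(y|z)=P(Y_t(x)\le y\mid V_t=v).
\]
The data reveal $G_t(\cdot|z)$ only along the curve $C_t=\{(Q_t(v),v):0<v<1\}$. We call the collection of these curves the \emph{design}.

\medskip We say that \emph{the treatment effects are identified} if all structures that satisfy the assumptions and generate the data agree on $G_T(\cdot|z)$ for every $z\in\bigcup_tC_t$. These cdfs determine the parameters studied by DHS,
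\begin{align*}
\Delta^{ATT}(x,x')&=E[Y_T(x')-Y_T(x)\mid X_T=x],\\
\Delta^{QTT}(p,x,x')&=F^{-1}_{Y_T(x')|X_T}(p|x)-F^{-1}_{Y_T(x)|X_T}(p|x),
\end{align*}
at $x'=Q_t(F_{X_T}(x))$, the former whenever it exists.

\begin{assumption}[stationarity]\label{a:stat}
The conditional cdf $H(u|x,v)$ of the latent variable $U_t(x)$ given $V_t=v$ is the same in all periods. It is continuous in $(u,x,v)$ and strictly increasing in $u\in\R$.
\end{assumption}

This is the stationarity condition of DHS, with a support condition added. It leaves free both the shape of $x\mapsto U_t(x)$ and its dependence on the rank.

\begin{assumption}[rank- and dose-specific trends]\label{a:trend}
We have
\begin{equation}\label{e:model}
Y_t(x)=g_t\big(U_t(x)+d_t(x,V_t)\big).
\end{equation}
Each $g_t$ is an unknown, continuous and strictly increasing function on $\R$. Each $d_t$ is an unknown element of $\D$, a known $k$-dimensional linear space of continuous functions on $\cS$ that contains the constants.
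\end{assumption}

If $k=1$, then $d_t$ can be absorbed into $g_t$ and we recover the common trend of DHS. No $g_t$ is normalized, so the scale on which $d_t$ is additive is unknown and the model is invariant to monotone transformations of the outcome.

\medskip The following notion replaces the crossing condition of DHS.

\begin{definition}
A \emph{crossing} consists of two distinct periods $s,t$ and a point $z\in C_s\cap C_t$. The \emph{crossing graph} is the multigraph whose vertices are the periods and whose edges are the crossings. The design is \emph{rigid} for $\D$ if the only $h_1,\dots,h_T\in\D$ that satisfy
\begin{equation}\label{e:match}
h_s(z)=h_t(z)\quad\text{at every crossing }(s,t,z)
\end{equation}
are those with $h_1=\dots=h_T$.
\end{definition}

Fix a basis $b=(b_1,\dots,b_k)'$ of $\D$, set $h_T=0$ and write $h_t=b'\beta_t$. Then \eqref{e:match} reads $R\beta=0$, where $R$ has one row per crossing and $k(T-1)$ columns. Rigidity means that $R$ has full column rank, so it can be checked from the treatment distributions alone. Since $\D$ contains the constants, a rigid design has a connected crossing graph. For $k=1$ the converse holds as well.

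\medskip Two of our results concern treatment distributions drawn from a parametric family.

\begin{assumption}[parametric design]\label{a:param}
$Q_t(v)=\gamma_t+\kappa(v,\delta_t)$, where $\gamma_t\in\R$, $\delta_t$ lies in a connected open set $J\subset\R^m$, and $\kappa$ is real-analytic on $(0,1)\times J$ with $\partial_v\kappa>0$.
\end{assumption}

Positive treatments with a scale parameter are covered by letting $x$ be the logarithm of the dose.

\subsection{Examples}

\subsubsection{Diverging Trends and Changing Returns}

Consider
\[
Y_t(x)=\alpha_t+\pi_tV_t+\beta_tx+U_t(x),
\]
for which $\D=\mathrm{span}(1,v,x)$. If $X_t$ is income and $Y_t$ is consumption, $\pi_t$ lets macroeconomic conditions affect rich and poor households differently. If $X_t$ is schooling and $Y_t$ is the wage, $\beta_t$ is a changing price of skill. The common trend assumption excludes variation in either. Here both sequences are unrestricted: they need not be smooth in $t$, and the policy may respond to them.

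\subsubsection{Four Periods}\label{s:four}

Let $\D=\mathrm{span}(1,v)$ and $T=4$, and suppose that periods $s$ and $t$ cross once, at rank $v_{st}$. With $h_4=0$, the crossings with period 4 force $h_t(v)=a_t(v-v_{t4})$. The other three give a linear system in $(a_1,a_2,a_3)$. The design is therefore rigid if and only if
\[
(v_{12}-v_{14})(v_{23}-v_{24})(v_{13}-v_{34})\ne(v_{12}-v_{24})(v_{23}-v_{34})(v_{13}-v_{14}).
\]
For normal treatments with means $0,1,0,1$ and standard deviations $1,2,3,4$, this reduces to $\Phi(1)-\frac12\ne3[\Phi(\frac13)-\frac12]$, which is true.

\medskip Counting equations is not enough, however. For normal treatments and $\D=\mathrm{span}(1,x)$, the functions $h_t=(x-E X_t)/\mathrm{sd}(X_t)$ satisfy \eqref{e:match}. Rigidity then fails however many distinct distributions are observed.

\subsection{Main Identification Results}

\subsubsection{Step 1: From Crossings to Treatment Effects}

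Let $\tau_w(u)=u+w$. Under Assumptions \ref{a:stat}--\ref{a:trend}, $G_t(y|z)=H(g_t^{-1}(y)-d_t(z)|z)$ on $\mathcal Y_t=g_t(\R)$, which is the interior of the support of $Y_t$. Hence the effect of time between $s$ and $t$ at the point $z$ is
\begin{equation}\label{e:Gamma}
\Gamma_{ts}(\cdot|z)\equiv G_t(\cdot|z)^{-1}\circ G_s(\cdot|z)=g_t\circ\tau_{d_t(z)-d_s(z)}\circ g_s^{-1}.
\end{equation}
This map is observed if $z\in C_s\cap C_t$. Since $G_T(\cdot|z)=G_t(\cdot|z)\circ\Gamma_{tT}(\cdot|z)$, identifying the treatment effects amounts to identifying $\Gamma_{tT}(\cdot|z)$ at all $z\in C_t$.

\medskip Now follow a closed walk in the crossing graph that starts and ends at period $T$, and compose the observed maps along the way. The intermediate $g_t$ cancel, leaving
\[
g_T\circ\tau_w\circ g_T^{-1},
\]
where $w$ is the sum of $d_t(z)-d_s(z)$ over the steps $s\to t$ of the walk. We call $w$ the \emph{circulation} of the walk. The circulations form a subgroup $W$ of $\R$. The compositions form an observed group $\cH$, which is isomorphic to $W$.

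\medskip A subgroup of $\R$ is trivial, infinite cyclic or dense. Under a common trend, $\cH$ is trivial. This makes that assumption testable with any three mutually crossing periods; DHS note the corresponding test for two periods that cross twice. If $W$ is dense, the failure of common trends itself reveals the latent scale. It then remains to solve a linear system with matrix $R$.

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:stat}--\ref{a:trend} hold. If the design is rigid and $\cH$ is not infinite cyclic, the treatment effects are identified. If no nonzero element of $\D$ vanishes on a whole curve $C_t$, both conditions are also necessary.
\end{theorem}

Necessity holds at every data generating process, not only at an unfavorable one. The cyclic case is a knife edge. It cannot occur if $k=1$. For a rigid design with $(k-1)(T-1)\ge2$, it occurs only for a Lebesgue-null set of $(d_1,\dots,d_T)\in\D^T$, as shown in Appendix \ref{p:main}.

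\subsubsection{Step 2: Which Designs Are Rigid}

\begin{theorem}\label{t:trees}
Suppose that the set $E$ of crossings is finite.

(i) If the design is rigid, the crossing graph contains $k$ edge-disjoint spanning trees.

(ii) Suppose that it contains such trees and that the elements of $\D$ are real-analytic. Then the design is rigid unless the crossing points $(z_e)_{e\in E}$ lie in a closed null subset of $\cS^E$, which depends only on $\D$ and the graph.
\end{theorem}

Suppose that the $Q_t$ have positive continuous derivatives and the points $z_e$ are distinct. Then a small diffeomorphism of $\cS$ supported near these points moves each of them freely and preserves the graph. In this sense (ii) covers almost all such designs.

\medskip It says nothing, however, about a parametric family. Its crossings fill a thin subset of $\cS^E$, which Section \ref{s:four} shows may lie entirely in the exceptional set. The next theorem deals with families that have only two parameters.

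\begin{theorem}\label{t:param}
Let Assumption \ref{a:param} hold with $m=1$ and put $\rho=\partial_\delta\kappa$. Suppose that $\partial_v\rho>0$ and that the range $I$ of $\rho(\cdot,\delta)$ does not depend on $\delta$. Suppose also that the $b_j$ are real-analytic and that, for some $(\gamma,\delta)\in\R\times J$, the functions
\begin{equation}\label{e:indep}
v\mapsto b_j\big(\gamma+\kappa(v,\delta),v\big)\,\rho(v,\delta)^l,\qquad1\le j\le k,\quad l=0,1,2,\dots,
\end{equation}
are linearly independent. Then, for almost every $(\gamma_t,\delta_t)_{t\le T}$ such that every two periods cross, the design is rigid if and only if $T\ge2k$.
\end{theorem}

Take normal treatments, so that $\kappa=\delta\eta$ and $\rho=\eta$ with $\eta=\Phi^{-1}(v)$. Any two periods with different variances cross. Let $\D$ be spanned by finitely many of the functions $v^ie^{jx}$, with $i,j$ nonnegative integers. The functions \eqref{e:indep} are then multiples of $\Phi(\eta)^ie^{j\delta\eta}\eta^l$. They are linearly independent because they have different orders of magnitude as $\eta\to-\infty$. Theorem \ref{t:param} thus covers normal treatments with trends of any polynomial degree in the rank. Reading $x$ as the log dose, it also covers lognormal treatments with trends that are polynomial in both rank and dose. Every two additional periods pay for one more dimension of violation in all periods.

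\subsubsection{Step 3: Trends of Unknown Form}

We now suppose that $\D$ is unknown. Specifically, \eqref{e:model} holds with
\begin{equation}\label{e:factor}
d_t(x,v)=\lambda(v)'f_t,
\end{equation}
where the number $r<\infty$ of factors, the continuous loadings $\lambda:(0,1)\to\R^r$ and the factors $f_t\in\R^r$ are all unknown. No bound on $r$ is imposed. We observe infinitely many periods, and $T$ now only labels the period at which effects are measured. We say that a function of $(v,\delta)$ has \emph{finite rank} if it is a finite sum of products of a function of $v$ and a function of $\delta$.

\begin{theorem}\label{t:factor}
Suppose that Assumptions \ref{a:stat} and \ref{a:param} hold, and that Assumption \ref{a:trend} holds with \eqref{e:factor} in place of $d_t\in\D$. Suppose that the $(\gamma_t,\delta_t)$ form a dense subset of $K\times J$, for some nonempty open interval $K$.

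(i) Suppose that neither $\kappa$ nor any $e^{\zeta\kappa}$, $\zeta\in\mathbb C\setminus\{0\}$, has finite rank. Then the design is rigid for every finite-dimensional space of continuous functions of $v$. If moreover $\cH$ is not infinite cyclic, $G_T(\cdot|x,v)$ is identified for all $v\in(0,1)$ and $x\in K+\kappa(v,J)$.

(ii) Otherwise the treatment effects are not identified, whatever the data generating process, even if the $g_t$ are known.
\end{theorem}

If $K=\R$, part (i) identifies $\Delta^{ATT}(x,x')$ and $\Delta^{QTT}(p,x,x')$ for every $x'$. Integrating over $v$ gives the population distribution of $Y_T(x')$.

\medskip Two features are worth noting. First, $f_t$ may be a one-to-one function of $(\gamma_t,\delta_t)$. The dose is then a deterministic function of the rank and the factors, so there is no overlap in the usual sense. Second, the linear model $Y_t=\beta X_t+\lambda(V_t)'f_t+\varepsilon_t$ with $r$ unknown already requires $\kappa$ to have infinite rank. Allowing for a nonparametric dose-response, arbitrary heterogeneity and unknown transformations rules out only one further class of designs, those with an exponential of finite rank.

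\medskip For example, let $\kappa=e^{\delta\eta(v)}$ with $\delta>0$, which covers the shifted lognormal and shifted Pareto families. This function has infinite rank. So does $e^{\zeta\kappa}$, by the theorem of Borel (1897) that exponentials of entire functions with nonconstant pairwise differences are linearly independent. Part (i) applies. By contrast, $\kappa=\delta\eta(v)$ falls under (ii). So does $\kappa=\log(\delta+\eta(v))$, through $\zeta=1$. In location-scale families, some knowledge of $\D$ as in Theorem \ref{t:param} is thus indispensable.

\subsection{Relationship to Other Approaches}

\subsubsection{Comparison with DID and Panel Data Models}

Work on DID with a continuous treatment maintains some form of common trends. Besides DHS, see Callaway, Goodman-Bacon and Sant'Anna (2021), de Chaisemartin et al.\ (2022) and Haddad et al.\ (2024). Chen (2026) identifies population dose-response distributions from a panel, using a common time transformation and restrictions on the selection copula. Chernozhukov et al.\ (2015) and Ishihara (2020) let time effects depend on the dose. Both use panel data. The former rely on stayers at each dose, and the latter on monotonicity in a scalar unobservable.

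\medskip With a binary treatment, violations of common trends can be extrapolated or bounded from pre-treatment periods (Rambachan and Roth, 2023; Anteneh, 2026). They can also be modeled by factors fitted to untreated observations (Gobillon and Magnac, 2016; Athey et al., 2021). Our setting has no such observations. Bai (2009) and Moon and Weidner (2015) do not need them, but their models are linear in the treatment. To our knowledge, Theorems \ref{t:main}--\ref{t:factor} are the first to characterize identification in the setting of DHS when trends differ across ranks or doses.

\subsubsection{Comparison with Rigidity Theory}

The matrix $R$ has the form of the rigidity matrix of a body-and-bar framework. Theorem \ref{t:trees} adapts the spanning tree criterion of Tay (1984), and its determinant expansion follows White and Whiteley (1987). Guo et al.\ (2021) use tree packings in a similar way for polynomials that agree at given points. The redundancy condition in Theorem \ref{t:nonsep} below is that of Connelly, Jord\'an and Whiteley (2013), and the dimension count there is in the spirit of Sontag (2002). These arguments vary the individual constraints freely, which is impossible in Theorem \ref{t:param}. The closest result we know to that theorem is due to Kitson and Power (2014) and concerns an analogue of the case $k=2$.

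\medskip Dense groups of translations are used for identification by D'Haultf\oe uille and F\'evrier (2015). The periodic ambiguity in the cyclic case resembles the one studied by Abbring and Ridder (2015). The exponential polynomials in the proof of Theorem \ref{t:factor} arise as in the study of webs with a symmetry by Mar\'in, Pereira and Pirio (2006).

\section{Extensions}

\subsection{Nonseparable Trends}

In \eqref{e:model}, the departure from common trends is additive on some scale. Suppose instead that $Y_T(x)=U_T(x)$ and, for $t<T$,
\begin{equation}\label{e:nonsep}
Y_t(x)=\Lambda\big(x,V_t,\theta_t(U_t(x))\big).
\end{equation}
Here $\Lambda:\cS\times\R^k\to\R$ is known and real-analytic. The $\theta_t:\R\to\R^k$ are unknown continuous functions such that $u\mapsto\Lambda(z,\theta_t(u))$ is an increasing bijection of $\R$ for each $z$. For instance, $\Lambda(x,v,a)=(1-v)a_1+va_2$ gives the two ends of the treatment distribution their own nonparametric trends.

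\begin{theorem}\label{t:nonsep}
Suppose that Assumption \ref{a:stat} and \eqref{e:nonsep} hold, and that the true $\theta_t$ are real-analytic with $\partial_u\Lambda(z,\theta_t(u))>0$. Suppose that the set $E$ of crossings is finite and that, for every partition of the periods into $n\ge2$ blocks, more than $k(n-1)$ crossings join different blocks. Then the treatment effects are identified unless $(z_e)_{e\in E}$ lies in a null subset of $\cS^E$, which depends only on $\Lambda$, the true $\theta_t$ and the graph. The partition condition holds if $T\ge2k+1$ and every two periods cross.
\end{theorem}

Competing structures are not required to be analytic. Unlike rigidity, the exceptional set depends on the true trends.

\subsection{Discrete Outcomes}

For average effects, Assumptions \ref{a:stat}--\ref{a:trend} can be replaced by
\[
E[Y_t(x)\mid V_t=v]=\mu(x,v)+d_t(x,v),
\]
with $\mu$ continuous and $d_t\in\D$. This allows the outcome to be discrete. At a crossing, $d_t(z)-d_s(z)=E[Y_t|X_t=x]-E[Y_s|X_s=x]$. If the design is rigid, these equations determine every $d_t-d_T$. With $v=F_{X_T}(x)$ and $x'=Q_t(v)$, we obtain
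\[
\Delta^{ATT}(x,x')=E[Y_t|X_t=x']-(d_t-d_T)(x',v)-E[Y_T|X_T=x].
\]
No condition on $\cH$ is involved. For finite $T$, the effect is a linear combination of finitely many values of univariate regression functions, with weights determined by the design.

\section{Conclusion}

With a continuous treatment, each pair of periods can have its own control group. Together, these groups identify how time trends differ across ranks and doses, and hence identify causal effects without common trends. We have given exact conditions for this, both when the violations lie in a known space and when they have an unknown factor structure. All our results concern identification. Precision will depend on how close $R$ is to being singular, and inference is left open, particularly for the unknown latent scale.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. and G. Ridder (2015). Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory} 31.

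Anteneh, Z. (2026). Beyond parallel trends in staggered difference-in-differences: identification under higher-order parallelism. arXiv:2606.17977.

Athey, S., M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi (2021). Matrix completion methods for causal panel data models. \emph{Journal of the American Statistical Association} 116.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.

Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Mathematica} 20.

Callaway, B., A. Goodman-Bacon and P. Sant'Anna (2021). Difference-in-differences with a continuous treatment. arXiv:2107.02637.

Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.

Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann and W. Newey (2015). Nonparametric identification in panels using quantiles. \emph{Journal of Econometrics} 188.

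Connelly, R., T. Jord\'an and W. Whiteley (2013). Generic global rigidity of body-bar frameworks. \emph{Journal of Combinatorial Theory B} 103.

de Chaisemartin, C., X. D'Haultf\oe uille, F. Pasquier, D. Sow and G. Vazquez-Bare (2022). Difference-in-differences estimators for treatments continuously distributed at every period. arXiv:2201.06898.

D'Haultf\oe uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.

D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. \emph{Journal of Econometrics} 234; arXiv:2104.14458.

Gobillon, L. and T. Magnac (2016). Regional policy evaluation: interactive fixed effects and synthetic controls. \emph{Review of Economics and Statistics} 98.

Guo, Z., R. Li, C. Shangguan, I. Tamo and M. Wootters (2021). Improved list-decodability and list-recoverability of Reed--Solomon codes via tree packings. \emph{Proceedings of FOCS}.

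Haddad, M., M. Huber, J. E. Medina-Reyes and L. Zhang (2024). Difference-in-differences with time-varying continuous treatments using double/debiased machine learning. arXiv:2410.21105.

Ishihara, T. (2020). Identification and estimation of time-varying nonseparable panel data models without stayers. \emph{Journal of Econometrics} 215.

Kitson, D. and S. Power (2014). Infinitesimal rigidity for non-Euclidean bar-joint frameworks. \emph{Bulletin of the London Mathematical Society} 46.

Mar\'in, D., J. V. Pereira and L. Pirio (2006). On planar webs with infinitesimal automorphisms. In \emph{Inspired by S. S. Chern}. World Scientific.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.

Nash-Williams, C. (1961). Edge-disjoint spanning trees of finite graphs. \emph{Journal of the London Mathematical Society} 36.

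Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90.

Saez, E., J. Slemrod and S. Giertz (2012). The elasticity of taxable income with respect to marginal tax rates: a critical review. \emph{Journal of Economic Literature} 50.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12.

Tay, T.-S. (1984). Rigidity of multi-graphs I: linking rigid bodies in $n$-space. \emph{Journal of Combinatorial Theory B} 36.

Tutte, W. (1961). On the problem of decomposing a graph into $n$ connected factors. \emph{Journal of the London Mathematical Society} 36.

White, N. and W. Whiteley (1987). The algebraic geometry of motions of bar-and-body frameworks. \emph{SIAM Journal on Algebraic and Discrete Methods} 8.

\endgroup

\appendix
\begin{center}{\huge Appendix}\end{center}

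\section{Proofs}

\subsection{Theorem \ref{t:main}}\label{p:main}

We first show that the crossings exhaust the information on the trends. Objects belonging to a second structure carry a tilde.

\begin{lemma}[Sharpness]\label{l:sharp}
Let $\tilde g_t:\R\to\mathcal Y_t$ be increasing homeomorphisms, let $\tilde d_t\in\D$, and define $\tilde\Gamma_{ts}$ by the right-hand side of \eqref{e:Gamma}. These trends belong to a structure that generates the data if and only if $\tilde\Gamma_{ts}(\cdot|z)=\Gamma_{ts}(\cdot|z)$ at every crossing.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{e:Gamma}. Conversely, for $z\in C_t$ put
\[
\tilde H(u|z)=G_t\big(\tilde g_t(u+\tilde d_t(z))\,\big|\,z\big).
\]
At a crossing the two definitions agree, because $G_s=G_t\circ\tilde\Gamma_{ts}$ there. The $C_t$ are finitely many closed subsets of $\cS$, so $\tilde H$ is continuous on $\R\times\bigcup_tC_t$.

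For each $v$, extend $\tilde H$ linearly in $x$ between consecutive nodes $Q_t(v)$, and as a constant beyond the extreme nodes. Every $\tilde H(\cdot|z)$ is then a continuous, strictly increasing cdf. The extension is jointly continuous: along a convergent sequence of points between two given adjacent curves, either the interpolation weights converge, or the two nodes merge and their values have the same limit. Finally, let $\tilde U_t(x)=\tilde H^{-1}(\epsilon|x,V_t)$, with $\epsilon$ uniform and independent of $V_t$. This structure has $\tilde G_t=G_t$ on $C_t$.
\end{proof}

For a crossing $e=(s,t,z)$ traversed from $s$ to $t$, let $w_e=d_t(z)-d_s(z)$. If the graph is connected, we may normalize any structure so that
\begin{equation}\label{e:norm}
w_e\in W\quad\text{for every }e.
\end{equation}
To do so, let $a_t$ be the sum of the $w_e$ along a fixed path from $T$ to $t$, and replace $(g_t,d_t)$ by $(g_t\circ\tau_{a_t},d_t-a_t)$. Potential outcomes and circulations are unchanged. Each $w_e$ becomes $a_s+w_e-a_t$, which is a circulation.

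\medskip\noindent\emph{Sufficiency.} Take two structures that generate the data. The graph is connected, and $W$ and $\tilde W$ are both isomorphic to $\cH$.

Suppose first that $\cH$ is trivial. Under \eqref{e:norm}, the $d_t$ satisfy \eqref{e:match}, so they are all equal. Then $\Gamma_{ts}(\cdot|z)=g_t\circ g_s^{-1}$ for all $z$. Hence $\Gamma_{tT}$ is the composition of the observed maps along any path from $T$ to $t$. The same is true of $\tilde\Gamma_{tT}$, so the two coincide.

Suppose next that $W$ is dense, and let $\phi_t=\tilde g_t^{-1}\circ g_t$. Equality of the observed maps gives
\begin{equation}\label{e:phi}
\phi_t\circ\tau_{w_e}=\tau_{\tilde w_e}\circ\phi_s
\end{equation}
at each crossing. Composing along closed walks shows that, for $w\in W$, the difference $\phi_T(u+w)-\phi_T(u)$ does not depend on $u$. By continuity this holds for all $w\in\R$. So $\phi_T$ is affine, with slope $a>0$, say. Replacing $(\tilde g_t,\tilde U_t,\tilde d_t)$ by $(\tilde g_t\circ\phi_T,\phi_T^{-1}(\tilde U_t),\tilde d_t/a)$ leaves potential outcomes unchanged and makes $\phi_T$ the identity.

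By \eqref{e:phi} and connectedness, every $\phi_t$ is now a translation $\tau_{c_t}$, and $c_t-c_s=\tilde w_e-w_e$. Thus the functions $\tilde d_t-d_t-c_t$ satisfy \eqref{e:match}, and by rigidity they do not depend on $t$. Since $\tilde g_t=g_t\circ\tau_{-c_t}$, \eqref{e:Gamma} gives $\tilde\Gamma_{tT}=\Gamma_{tT}$ on $\cS$. Neither case used that the number of periods is finite.

\medskip\noindent\emph{Necessity.} If the design is not rigid, \eqref{e:match} has a solution with $h_t\ne h_T$ for some $t$. Then $h_t(z)\ne h_T(z)$ at some $z\in C_t$. By Lemma \ref{l:sharp}, the trends $(g_s,d_s+h_s)_{s\le T}$ are compatible with the data, and they change $\Gamma_{tT}(\cdot|z)$.

If the design is rigid and $W=c\mathbb Z$ with $c>0$, impose \eqref{e:norm}. Let $\phi(u)=u+\varepsilon\sin(2\pi u/c)$ with $0<\varepsilon<c/(2\pi)$. This increasing homeomorphism commutes with $\tau_w$ exactly when $w\in c\mathbb Z$. By Lemma \ref{l:sharp}, the trends $(g_s\circ\phi,d_s)_{s\le T}$ are compatible with the data. They change $\Gamma_{tT}(\cdot|z)$ whenever $d_t(z)-d_T(z)\notin c\mathbb Z$. This happens for some $t$ and some $z\in C_t$. Otherwise each $d_t-d_T$ would be constant on the connected curve $C_t$, hence constant on $\cS$ by the hypothesis on $\D$, and $W$ would be trivial. \qed

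\medskip\noindent\emph{The cyclic case is exceptional.} For a rigid design, all circulations vanish if and only if $d_t=h+a_t$ for some $h\in\D$ and constants $a_t$. Such trends form a space of dimension $k+T-1$. Viewed as linear forms on $\D^T$, the circulations therefore span a space of dimension $(k-1)(T-1)$. If this is at least two, two circulations are linearly independent forms. Their values are rationally independent outside countably many hyperplanes, and $W$ is then dense.

\subsection{Theorem \ref{t:trees}}\label{p:trees}

We use the theorem of Tutte (1961) and Nash-Williams (1961). A finite multigraph has $k$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $n$ blocks, at least $k(n-1)$ edges join different blocks.

\medskip (i) Suppose that some partition has fewer such edges. Let $h_t$ depend only on the block of $t$, and be zero on one block. Then \eqref{e:match} has $k(n-1)$ unknowns and fewer nontrivial equations. It has a nonzero solution, so the design is not rigid.

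\medskip (ii) Let $E_1,\dots,E_k$ be the trees and $E_0$ their union. The rows of $R$ indexed by $E_0$ form a square matrix $R_0$. Row $e$ is linear in $b(z_e)$, so
\begin{equation}\label{e:det}
\det R_0=\sum_{j:E_0\to\{1,\dots,k\}}c_j\prod_{e\in E_0}b_{j(e)}(z_e).
\end{equation}
Here $c_j$ is the determinant obtained when each $b(z_e)$ is replaced by the $j(e)$-th unit vector. Take $j(e)=i$ for $e\in E_i$. After reordering, the corresponding matrix is block diagonal. Its blocks are the incidence matrices of the trees with the column of period $T$ removed. These are invertible, so $c_j\ne0$.

The products in \eqref{e:det} are linearly independent on $\cS^E$, because their factors involve separate variables. Hence $\det R_0$ is a nonzero analytic function on a connected open set, and its zero set is closed and null. \qed

\subsection{Theorem \ref{t:param}}

Almost every parameter vector has distinct $\delta_t$. Rigidity does not depend on the labels of the periods, so let $\delta_1<\dots<\delta_T$. Periods $s<t$ cross at rank $v$ if and only if
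\[
\int_0^1\rho\big(v,\delta_s+y(\delta_t-\delta_s)\big)\,dy=r_{st}\equiv-\frac{\gamma_t-\gamma_s}{\delta_t-\delta_s}.
\]
The left-hand side is analytic and has a positive derivative in $v$. By monotone convergence, it maps $(0,1)$ onto $I$. So the periods cross if and only if $r_{st}\in I$, and then exactly once. By the implicit function theorem, the crossing rank is $\nu(r_{st},\delta_s,\delta_t)$, where $\nu$ is analytic on all of $I\times J\times J$ and $\nu(\cdot,\delta,\delta)$ is the inverse of $\rho(\cdot,\delta)$.

Let $\vartheta_t=(\gamma_t,\delta_t)$ and $\mathcal K=\{(a_1,a_2):a_2>0,\ -a_1/a_2\in I\}$, an open convex cone. The relevant parameters form the open convex set
\[
\Omega=\{\vartheta\in(\R\times J)^T:\ \vartheta_t-\vartheta_s\in\mathcal K\text{ for all }s<t\}.
\]
Each pair $e=(s,t)$ has a crossing point $z_e(\vartheta)$, which is analytic wherever $\vartheta_t-\vartheta_s\in\mathcal K$. These points are functionally dependent. The next lemma shows that the products in \eqref{e:det} remain linearly independent nonetheless.

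\begin{lemma}[Independence of crossings]\label{l:indep}
For every set $E$ of pairs, the $k^{|E|}$ functions $\vartheta\mapsto\prod_{e\in E}b_{j(e)}(z_e(\vartheta))$ are linearly independent on $\Omega$.
\end{lemma}

\begin{proof}
We use induction on $|E|$; the case $E=\emptyset$ is trivial. Choose $e=(s,t)\in E$ with $t-s$ minimal, and let $B=\{s,\dots,t\}$. No other pair in $E$ has both ends in $B$. A linear relation among the products can be written as
\begin{equation}\label{e:rel}
\sum_{j=1}^kb_j(z_e(\vartheta))A_j(\vartheta)=0\quad\text{on }\Omega,
\end{equation}
where each $A_j$ is a linear combination of products over $E\setminus\{e\}$. By the induction hypothesis, it suffices to show that every $A_j$ vanishes identically. Suppose not.

The idea is to let the periods in $B$ merge. The $A_j$ stay analytic, whereas the limit of $z_e$ depends on the direction of approach. Let $\Omega'\supset\Omega$ be defined like $\Omega$, but without the constraints on pairs inside $B$. It is open and convex, and the $A_j$ are analytic on it. Let $(\gamma,\delta)$ be as in \eqref{e:indep}. There is $\vartheta^0\in\Omega'$ with $\vartheta^0_i=(\gamma,\delta)$ for all $i\in B$: place the other periods, in order, on a short segment through $(\gamma,\delta)$ with direction in $\mathcal K$.

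Since $\Omega'$ is connected, $(A_1,\dots,A_k)$ vanishes at $\vartheta^0$ to some finite order $n\ge0$. Thus
\[
A_j(\vartheta^0+\varepsilon\xi)=\varepsilon^nP_j(\xi)+o(\varepsilon^n),\qquad\xi\in(\R^2)^T,
\]
for polynomials $P_j$ that are not all zero.

Let $\Xi$ be the nonempty open set of those $\xi$ with $\xi_{i'}-\xi_i\in\mathcal K$ for all $i<i'$ in $B$. For $\xi\in\Xi$ and small $\varepsilon>0$, the point $\vartheta^0+\varepsilon\xi$ lies in $\Omega$. There $r_{st}$ equals a number $r(\xi)$ that does not depend on $\varepsilon$. Divide \eqref{e:rel} by $\varepsilon^n$ and let $\varepsilon\downarrow0$. This gives
\[
\sum_jb_j\big(\gamma+\kappa(v,\delta),v\big)P_j(\xi)=0,\qquad\text{where }\rho(v,\delta)=r(\xi).
\]
Start from a point of $\Xi$ at which some $P_j$ is nonzero, and vary only the first coordinate of $\xi_t$. Then $r(\xi)$ is a nonconstant affine function of that coordinate. The $P_j$ become polynomials $\bar P_j$ in $r(\xi)$, not all zero. Therefore
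\[
\sum_jb_j\big(\gamma+\kappa(v,\delta),v\big)\bar P_j(\rho(v,\delta))=0
\]
on an interval of ranks, and by analyticity on $(0,1)$. This contradicts the independence of the functions \eqref{e:indep}.
\end{proof}

If $T<2k$, then $R$ has $T(T-1)/2<k(T-1)$ rows, so the design is not rigid. Now let $T\ge2k$, and partition the complete graph into $n\ge2$ blocks. At least $T-1$ edges leave each block. The number of edges between blocks is therefore at least
\begin{equation}\label{e:count}
n(T-1)/2\ \ge\ (n-1)T/2\ \ge\ k(n-1).
\end{equation}
So there are $k$ edge-disjoint spanning trees. As shown in Appendix \ref{p:trees}, some coefficient in \eqref{e:det} is nonzero. By Lemma \ref{l:indep}, $\det R_0$ is a nonzero analytic function on $\Omega$, and hence is nonzero almost everywhere. \qed

\subsection{Theorem \ref{t:factor}}

\emph{Part (ii).} Let $\psi(x)=x$ if $\kappa$ has finite rank, and $\psi(x)=\mathrm{Re}\,e^{\zeta x}$ if $e^{\zeta\kappa}$ does. The functions $\psi\circ Q_t$ span a finite-dimensional space of continuous functions. Hence
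\[
\tilde U_t(x)=U_t(x)-\psi(x),\qquad\tilde d_t=d_t+\psi\circ Q_t,\qquad\tilde g_t=g_t
\]
is an admissible structure, and it generates the same data. At $z=(Q_t(v),v)$, it shifts the argument of $g_T$ by $\psi(Q_T(v))-\psi(Q_t(v))$. The $Q_t(v)$ are dense in an interval and $\psi$ is constant on no interval. The shift is thus nonzero for some $t$.

\medskip\noindent\emph{Part (i).} Let $\D$ be a space of continuous functions of $v$ of dimension $k\ge1$, and let $h_t\in\D$ satisfy \eqref{e:match}. We first show, in three steps, that the $h_t$ are equal.

Write $C_\vartheta$ for the curve with parameter $\vartheta=(\gamma,\delta)\in K\times J$, whether observed or not. Call an intersection of $C_\vartheta$ and $C_{\vartheta'}$ at rank $v$ transversal if $\partial_v\kappa(v,\delta)\ne\partial_v\kappa(v,\delta')$. A transversal intersection persists, and moves continuously, under small changes of both parameters.

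Since $\kappa$ has infinite rank, it is not the sum of a function of $v$ and a function of $\delta$. So there is a coordinate of $\delta$, with partial derivative $\partial_1$, such that $\rho\equiv\partial_1\kappa$ satisfies $\partial_v\rho\not\equiv0$. By analyticity, $\partial_v\rho\ne0$ on a dense open set. For the same reason, for each $\delta$,
\begin{equation}\label{e:dense}
\{(v,\delta'):\partial_v\kappa(v,\delta')\ne\partial_v\kappa(v,\delta)\}\quad\text{is dense in }(0,1)\times J.
\end{equation}

\medskip\noindent\emph{Step 1: the $h_t$ are restrictions of a single function of dose and rank.} Fix $\vartheta^0\in K\times J$. Choose ranks $v_1,\dots,v_k$ such that evaluation at these ranks is an isomorphism from $\D$ to $\R^k$. This property survives small changes of the ranks. By \eqref{e:dense}, after such a change, some member of the family meets $C_{\vartheta^0}$ transversally at $v_i$: take $\delta'$ near $\delta^0$ and $\gamma'=\gamma^0+\kappa(v_i,\delta^0)-\kappa(v_i,\delta')$. Replace this member by a nearby observed period $s_i$.

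For $\vartheta$ near $\vartheta^0$, the curve $C_\vartheta$ then meets $C_{s_i}$ at a rank $v_i(\vartheta)$ that is close to $v_i$ and continuous in $\vartheta$. Define $h_\vartheta\in\D$ by
\[
h_\vartheta(v_i(\vartheta))=h_{s_i}(v_i(\vartheta)),\qquad i=1,\dots,k.
\]
It is continuous in $\vartheta$, and by \eqref{e:match} it equals $h_t$ when $\vartheta=(\gamma_t,\delta_t)$. Because observed parameters are dense, these local definitions agree on overlaps. They define a continuous map $\vartheta\mapsto h_\vartheta$ on $K\times J$.

If $C_\vartheta$ and $C_{\vartheta'}$ meet transversally at $v$, approximating both by observed periods gives $h_\vartheta(v)=h_{\vartheta'}(v)$. By \eqref{e:dense}, any other intersection is a limit of transversal ones, so the equality holds there too. Consequently
\begin{equation}\label{e:psi}
F_v(\gamma,\delta)\equiv h_{(\gamma,\delta)}(v)=\psi_v\big(\gamma+\kappa(v,\delta)\big)
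\end{equation}
for continuous functions $\psi_v$ on the intervals $K+\kappa(v,J)$.

If no $F_v$ depends on $\gamma$, each $\psi_v$ is locally constant, hence constant, and the $h_t$ are equal. Suppose instead that some $F_v$ depends on $\gamma$. We derive a contradiction.

\medskip\noindent\emph{Step 2: the $\psi_v$ are exponential polynomials.} Convolve \eqref{e:psi} in $\gamma$ with a narrow smooth kernel, and shrink $K$ slightly. We still have $h_\vartheta\in\D$, the form \eqref{e:psi} and dependence on $\gamma$, and now the $\psi_v$ are smooth. The set of $(v,\delta)$ for which $F_v(\cdot,\delta)$ is nonconstant is open and nonempty. It contains a product $N\times J'$ of an interval and a ball on which $\partial_v\rho\ne0$. From now on, $v\in N$ and $(\gamma,\delta)\in K\times J'$.

Because $h_\vartheta\in\D$, the functions $F_v$ span a space $\mathcal F$ of dimension at most $k$, and $v\mapsto F_v$ is continuous. Any distinct ranks $v_0,\dots,v_k$ therefore satisfy a nontrivial relation $\sum_ic_iF_{v_i}=0$. Put $y_i=c_iF_{v_i}$. By \eqref{e:psi}, $\partial_1y_i=\rho(v_i,\delta)\partial_\gamma y_i$. Applying $\partial_1^j\partial_\gamma^{k-j}$ to the relation gives, for $j=0,\dots,k$,
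\[
\sum_{i=0}^k\rho(v_i,\delta)^j\,\partial_\gamma^ky_i=\sum_{i=0}^k\sum_{l<k}c_{ijl}(\delta)\,\partial_\gamma^ly_i,
\]
with coefficients that do not depend on $\gamma$. The numbers $\rho(v_i,\delta)$ are distinct, so the Vandermonde matrix on the left is invertible. For fixed $\delta$, the vector $(y_i)$ thus solves a linear system of differential equations in $\gamma$ with constant coefficients.

It follows that, when $c_i\ne0$, the function $\psi_{v_i}$ is an exponential polynomial on each interval $K+\kappa(v_i,\delta)$. By analyticity, it is one and the same exponential polynomial on their connected union. So among any $k+1$ ranks, at least one has this property, and at most $k$ ranks lack it. Shrink $N$ to exclude them.

\medskip\noindent\emph{Step 3: the contradiction.} We now have
\[
\psi_v(x)=\sum_{\zeta,l}a_{\zeta l}(v)\,x^le^{\zeta x},\qquad v\in N,
\]
with $\zeta\in\mathbb C$. Finitely many $F_v$ span $\mathcal F$, so only finitely many pairs $(\zeta,l)$ occur. Since the $\psi_v$ are nonconstant, we can choose $(\zeta,l)\ne(0,0)$ such that $a_{\zeta l}\not\equiv0$, with $l$ maximal for this $\zeta$.

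Extracting the coefficient of $\gamma^le^{\zeta\gamma}$ is a linear map from $\mathcal F$ to functions of $\delta$. It sends $F_v$ to $a_{\zeta l}(v)e^{\zeta\kappa(v,\cdot)}$. Hence $a_{\zeta l}$ is continuous, and nonzero on some interval $N'$. If $\zeta\ne0$, the functions $e^{\zeta\kappa(v,\cdot)}$, $v\in N'$, lie in a finite-dimensional space. If $\zeta=0$, then $l\ge1$, and the coefficient of $\gamma^{l-1}$ in $F_v$ is
\[
l\,a_{0l}(v)\kappa(v,\cdot)+a_{0,l-1}(v).
\]
So the functions $\kappa(v,\cdot)$, $v\in N'$, lie in a finite-dimensional space.

Thus $e^{\zeta\kappa}$ or $\kappa$ has finite rank on $N'\times J'$. Having rank less than $n$ means that all $n\times n$ determinants of values at points $(v_i,\delta_j)$ vanish. By analyticity, this extends to $(0,1)\times J$, contrary to the hypothesis. The design is therefore rigid.

\medskip\noindent\emph{Step 4: identification.} Given two structures that generate the data, let $\D$ be spanned by the constants and the loadings of both. The sufficiency proof of Theorem \ref{t:main} shows that they agree on $G_T(\cdot|z)$ for $z\in\bigcup_tC_t$. For each $v$, the $Q_t(v)$ are dense in $K+\kappa(v,J)$, and the result follows from the continuity of $G_T$. \qed

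\subsection{Theorem \ref{t:nonsep}}

Fix $u\in\R$. For $t<T$ and $a\in\R^k$, let $\ell_t(z,a)$ be the solution $\ell$ of $\Lambda(z,\theta_t(\ell))=\Lambda(z,a)$. It is analytic by the implicit function theorem. Let $\ell_T\equiv u$. Consider a second structure that generates the data, and put $a_t=\tilde\theta_t(u)$ for $t<T$. Equating the two expressions for $G_t$ on $C_t$ gives $\tilde H(u|z)=H(\ell_t(z,a_t)|z)$ there. Hence
\[
\ell_s(z_e,a_s)=\ell_t(z_e,a_t)\quad\text{at every crossing }e=(s,t,z_e).
\]
Partition the periods according to equality of the functions $\ell_t(\cdot,a_t)$ on $\cS$. If there is one block, they all equal $u$, so $\Lambda(\cdot,\tilde\theta_t(u))=\Lambda(\cdot,\theta_t(u))$ for all $t<T$.

Suppose that there are $n\ge2$ blocks. Choose a representative of each, with $T$ representing its own, and collect the $a_t$ of the other representatives in $\mathbf a\in\R^{k(n-1)}$. Let $E'$ be the set of crossings between different blocks. For $e\in E'$, let $L_e(z,\mathbf a)$ be the difference between the functions $\ell$ of the two representatives. Then $L_e(\cdot,\mathbf a)$ is analytic, is not identically zero, and vanishes at $z_e$. So there is a multi-index $\alpha_e$ such that
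\begin{equation}\label{e:manifold}
\partial_z^{\alpha_e}L_e(z_e,\mathbf a)=0,\qquad\nabla_z\partial_z^{\alpha_e}L_e(z_e,\mathbf a)\ne0.
\end{equation}

Fix the partition, the representatives and the multi-indices. The equation for $e$ has a nonzero gradient in $z_e$, a variable that appears in no other equation. The points $(\mathbf a,(z_e)_{e\in E})$ that satisfy \eqref{e:manifold} for all $e\in E'$ therefore form a manifold of dimension
\[
k(n-1)+2|E|-|E'|<2|E|.
\]
Its projection on $\cS^E$ is null. Take the union of these projections over all partitions, representatives and multi-indices, and over rational $u$. Outside this null set, $\Lambda(\cdot,\tilde\theta_t(u))=\Lambda(\cdot,\theta_t(u))$ for all rational $u$, and by continuity for all $u$. Then
\[
G_T(u|z)=G_t\big(\Lambda(z,\theta_t(u))\,\big|\,z\big)
\]
is identified on $C_t$. Finally, the last inequality in \eqref{e:count} is strict when $T\ge2k+1$. \qed

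\end{document}
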